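# Sparse Connectivity in Ising Solvers: Polynomial Overhead for Relaxation Times and Robust Annealing Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Ising machines and quantum annealers represent each logical spin by a chain of qubits. Chains strong enough to stay intact are slow to flip, so embedding can worsen the exponential scaling of a solver. We show that on the Chimera graph the loss in two basic spectral quantities can be held to a factor polynomial in the number of spins and the size of the coefficients, even for exponentially slow instances. First, a thermal machine with bounded couplings and any fixed inverse temperature $\beta\ge4$ can sample any Ising problem at any target temperature, using majority-vote decoding. Its qubit count and the slowdown of its Glauber relaxation are polynomial, with coefficients measured in units of the target temperature. Second, we consider closed-system quantum annealing with one global transverse field, for problems with a unique ground state and classical gap at least one. An embedding with $O(n^2)$ qubits loses only a polynomial factor relative to the *robust gap*, the smallest logical gap under diagonal perturbations of inverse-polynomial size. When small gaps occur only at isolated, transversal avoided crossings, the same holds relative to the actual minimum gap. The polynomials have large degree, so these results concern scaling and not present devices.

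## 1 Introduction

Ising machines and quantum annealers solve optimization problems by letting a physical spin system find its low-energy states. Their qubits have few neighbors, so a dense problem is first minor-embedded: each logical spin becomes a ferromagnetic chain (Choi, 2008; 2011).

A chain must resist the forces exerted by its neighbors. Dinh and Cong (2025) studied this requirement for machines with bounded couplings and fixed temperature. They showed that a two-qubit chain with $\Delta$ neighbors can need strength $\Omega(\sqrt\Delta)$, related chain strength to chain volume and conductance, and argued that the resulting loss of energy scale is inherent to sparse hardware. Strong chains are also slow to flip. In simulations, standard embeddings worsen the scaling of the time to solution (Könz et al., 2021).

The slowdown is critical for utility. Hard instances take time like $e^{cn}$ even with all-to-all connectivity, and the hoped-for advantage is a smaller $c$. An embedding that increases $c$ can erase this advantage while reproducing the Gibbs distribution perfectly. What is needed is an overhead that does not depend on how slow the instance already is. We prove such bounds for the spectral quantities that govern thermal and adiabatic solvers.

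Our contributions are the following.

- **Logarithmic chain strength.** Every problem has a minor-embedding whose chain strength, in units of temperature, is logarithmic in the number of spins and the size of the coefficients. Its qubit count and thermal slowdown are polynomial in the same quantities (Theorem 3.1).
- **Thermal solvers without rescaling.** With majority-vote decoding, the couplings can be kept in $[-2,1]$ at any fixed $\beta\ge4$. Every solution probability is preserved up to a factor $e^{\pm\epsilon}$, and the polynomial bound covers the whole relaxation spectrum (Theorem 4.3).
- **Exponentially small quantum gaps.** For problems with a unique ground state and classical gap at least one, ring-shaped chains preserve the robust gap up to a polynomial factor along the entire standard anneal (Theorem 5.3). They preserve the actual minimum gap if its avoided crossings are isolated and transversal (Theorem 5.4).

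**Related work.** Rigorous rules for chain strength concern the final ground state (Choi, 2008; Fang and Warburton, 2020; Lobe and Kaibel, 2023). Marshall et al. (2020) study how embedding distorts Gibbs samples. De las Cuevas and Cubitt (2016) reproduce arbitrary equilibrium spin models on the square lattice with growing couplings. None of these results bounds relaxation times.

The closest quantum result is due to Bravyi and Hastings (2017), from whom we take the encoding of a qubit in an Ising ring. Their simulation has additive error. Resolving a gap $g$ takes interaction strength $\mathrm{poly}(n,1/g)$, so the guaranteed gap after rescaling is a higher power of $g$. Our chain strength does not depend on $g$, and only the global schedule varies in time. Knysh et al. (2020) use chain parameters to speed up the annealing of random Ising chains. Werner (2026) simulates circuits with a non-monotonic global field, at a cost polynomial in the circuit length.

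Our thermal construction uses replicas coupled as in nested quantum annealing correction (Vinci et al., 2016) and moving domain walls as in Chancellor (2019). Gadgets with nearly independent ports come from Sly (2010), with a planar version in Goldberg et al. (2015). The path comparisons follow Diaconis and Saloff-Coste (1993).

**Organization.** Section 2 defines the models. Section 3 gives the minor-embedding with logarithmic chain strength, and Section 4 removes the remaining rescaling. Section 5 treats quantum annealing. Section 6 concludes. Longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Ising Hamiltonians and Sparse Hardware

The problem Hamiltonian on $n\ge2$ spins is
$$H_p(x)=\sum_i h_ix_i+\sum_{i<j}J_{ij}x_ix_j,\qquad x\in\{\pm1\}^n .$$
We measure its coefficients by
$$\mathrm{Vol}=\max_i\Big(|h_i|+\sum_j|J_{ij}|\Big),\qquad W=\max\Big\{1,\ \sum_i|h_i|+\sum_{i<j}|J_{ij}|\Big\}.$$

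The Chimera graph is a square array of cells $(a,b)$. Each cell has two qubits $\mathsf H_\tau(a,b)$ and $\mathsf V_\tau(a,b)$ on each of four *tracks* $\tau$. Couplers join every $\mathsf H$ qubit of a cell to every $\mathsf V$ qubit of that cell. They also join $\mathsf H_\tau(a,b)$ to $\mathsf H_\tau(a,b+1)$, and $\mathsf V_\tau(a,b)$ to $\mathsf V_\tau(a+1,b)$. Pegasus contains Chimera subgraphs of proportional size (Boothby et al., 2020), so our constructions apply there too.

A *minor-embedding* $H_e$ assigns disjoint connected chains to the logical spins. Couplings within a chain are ferromagnetic and need not be equal. The couplings between chains $i$ and $j$ sum to $J_{ij}$, and the biases on chain $i$ sum to $h_i$. A state is *consistent* if it is constant on every chain, and $P_{cc}$ is the probability of this event. Unspecified coefficients are zero, and unused qubits are switched off.

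### 2.2 Thermal Relaxation

Glauber dynamics for a distribution $\mu$ resamples each spin at rate one from its conditional law. Its Dirichlet form is
$$\mathcal E_\mu(f)=\sum_u\mathbb E_\mu\mathrm{Var}_uf=\sum_{\{\sigma,\sigma'\}}\frac{\mu(\sigma)\mu(\sigma')}{\mu(\sigma)+\mu(\sigma')}\big(f(\sigma)-f(\sigma')\big)^2,$$
where the last sum is over pairs that differ in one spin. Each weight lies between $\frac12\min\{\mu(\sigma),\mu(\sigma')\}$ and $\min\{\mu(\sigma),\mu(\sigma')\}$.

For $j\ge1$, let $t_j(\mu)$ be the least $t\ge0$ such that $\mathbb E_\mu f^2\le t\,\mathcal E_\mu(f)$ on some subspace of codimension at most $j$. By the min–max principle, $t_j$ is the inverse of the $j$-th nonzero decay rate, and it is zero once $j$ reaches the number of states.

The usual relaxation time is $t_1\ge1$. The worst-case mixing time satisfies (Levin and Peres, 2017)
$$t_1\log2\le t_{\rm mix}\le t_1\log\big(4/\min_\sigma\mu(\sigma)\big).\tag{1}$$

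For a target inverse temperature $\beta_*>0$, we write
$$\pi\propto e^{-\beta_*H_p},\qquad M=\max\{1,\lceil\beta_*\mathrm{Vol}\rceil\}.$$
The times $t_j(\pi)$ describe an ideal all-to-all machine. Throughout, $0<\epsilon\le1/4$.

### 2.3 Quantum Annealing Gaps

Let $\mathrm{gap}(\cdot)$ be the difference between the two lowest eigenvalues. For an Ising Hamiltonian $H$, put $X=\sum_iX_i$ and define
$$K_H(\gamma)=-\gamma X+H,\qquad g(H)=\inf_{\gamma\ge0}\mathrm{gap}\,K_H(\gamma).$$
The linear anneal $-(1-s)X+sH$ equals $K_H(\gamma)/(1+\gamma)$ with $\gamma=(1-s)/s$. We have $g(H)\le2W$, and $\mathrm{gap}\,K_H(\gamma)\ge\gamma$ for $\gamma\ge2W$. Hence the minimum gap of the linear anneal lies between $g(H)/(1+2W)$ and $g(H)$.

The *robust gap* is
$$g_\eta(H)=\inf\big\{\mathrm{gap}(K_H(\gamma)+D):\ \gamma\ge0,\ D\text{ real and diagonal},\ \|D\|\le\eta\big\}.$$
It satisfies $g-2\eta\le g_\eta\le g$. Our main interest is the case where $\eta$ is inverse-polynomial and $g$ is exponentially small.

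## 3 Minor-Embedding with Logarithmic Chain Strength

A chain breaks when its parts are pulled in opposite directions. We therefore divide each chain into wires that all feel the same weak force.

> **Wire embedding.** Set $S=nM$, $N=S(S+1)$ and $\lambda=\log(4N^2/\epsilon)$.
>
> 1. *Wires.* For $1\le a\le S$, wire $a$ is the path $\mathsf H_1(a,1),\dots,\mathsf H_1(a,a),\mathsf V_1(a,a),\dots,\mathsf V_1(S,a)$, with couplings $-4\lambda$. Wires $a<b$ are joined by one coupler, in cell $(b,a)$.
> 2. *Chains.* Each logical spin receives $M$ consecutive wires. Consecutive wires of a chain have coupling $-\lambda$.
> 3. *Problem terms.* For $i\ne j$, each wire of chain $i$ has coupling $\beta_*J_{ij}/M^2$ to each wire of chain $j$. The first qubit of each wire of chain $i$ has bias $\beta_*h_i/M$.

**Theorem 3.1 (Logarithmic chain strength).** *The wire embedding $H_e$ is a minor-embedding of $\beta_*H_p$ with $O(n^2M^2)$ qubits and chain strength $O(\log(nM/\epsilon))$. Under $\mu\propto e^{-H_e}$, we have $P_{cc}\ge1-\epsilon$, consistent samples have exactly the law $\pi$, and*
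$$t_j(\mu)\le(nM/\epsilon)^{O(1)}\big(1+t_j(\pi)\big)\qquad\text{for all }j\ge1.$$

These chains are trees, and their conductance can be as small as order $1/M$. They stay intact because the problem energy is affine in the number of flipped wires of a chain. A domain wall can thus always slide downhill until it disappears. For the same reason, sweeping a wall through a chain adds only $O(\lambda)$ to the barrier of a logical flip. The next lemma turns these observations into spectral bounds.

**Lemma 3.2 (Repair paths).** *Let $\mu\propto e^{-H}$ on $\{\pm1\}^N$. Let $\iota$ be an injection of $\{\pm1\}^n$ with image $\Omega$, such that $\mu(\iota x\mid\Omega)=\pi(x)$. Suppose we are given the following paths, each of at most $N$ single flips:*

1. *for each $\sigma\notin\Omega$, a path to a state $\rho(\sigma)$ with $H(\rho(\sigma))\le H(\sigma)-\lambda$;*
2. *for each pair $\{x,x'\}$ differing in one spin, a path between $\iota x$ and $\iota x'$.*

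*Suppose that the energy on each path exceeds that of its higher endpoint by at most $B$, that each state lies on at most $R$ paths, and that $Re^{-\lambda}\le\epsilon$. Then $\mu(\Omega)\ge1-\epsilon$ and $t_j(\mu)\le8NRe^B(1+t_j(\pi))$ for all $j\ge1$.*

For dense problems with polynomial coefficients, the logarithm in Theorem 3.1 is optimal up to a constant factor.

**Proposition 3.3.** *Suppose a logical spin has degree $\Delta\ge7$. Let $H_e$ be any minor-embedding in Chimera with coefficients of magnitude at most $w$. Under $\mu\propto e^{-H_e}$, we have $P_{cc}\le\exp(-\Delta e^{-14w}/24)$.*

*Proof.* The chain of that spin has at least $\Delta/6>1$ qubits. Chimera is bipartite, so one side contains at least $\Delta/12$ of them. Given the other side, they are independent. Each disagrees with a chosen chain neighbor with probability at least $e^{-14w}/2$. ∎

## 4 Sparse Ising Machines Without Rescaling

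We now fix the hardware inverse temperature $\beta\ge4$ and require couplings in $[-2,1]$, the range considered by Dinh and Cong. Constants in this section may depend on $\beta$.

Proposition 3.3 rules out exact consistency in this setting. We replace each qubit of the wire embedding by a ferromagnetic block of logarithmic width. Such a block is wide enough to store a bit reliably and narrow enough to flip in polynomial time.

### 4.1 Blocks and Ports

Let $k\le r$ be positive integers, with $k$ odd. A *tile* is an $r\times r$ square of cells. Give each original qubit a skeleton in $\mathbb Z^2$ and a new track:

- $\mathsf H_1(a,b)$ has skeleton $\{4a\}\times[4b-2,4b+3]$ and track $1+(b\bmod2)$.
- $\mathsf V_1(a,b)$ has skeleton $([4a-2,4a+3]\times\{4b\})\cup(\{4a\}\times[4b,4b+1])$ and track $3+(a\bmod2)$.

Skeletons on the same track are disjoint. Adjacent qubits get different tracks, and their skeletons share a unit edge. Every skeleton has at least two unshared unit edges.

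Stretch each unit edge to a length of $7(k+1)$ tiles, and add all tiles within $\ell^\infty$-distance three. The *block* of an original qubit consists of the two qubits on its new track in each of these cells. All couplers within a block are set to $-2$.

On a stretched edge, take the tiles at distances $7,14,\dots,7k$ from an endpoint, and mark the cell with the smallest coordinates in each. A *port* is a chosen qubit of the block in a marked cell.

On a shared edge, one block uses $\mathsf H$ qubits as ports and the other uses $\mathsf V$ qubits. The $k$ couplers between these ports are called *links*. Two unshared edges give each block $k$ *bias ports* and $k$ *readout ports*. A block thus has at most $5k$ ports, whose $7\times7$ tile neighborhoods are disjoint and lie in the block.

**Lemma 4.1 (Law of the ports).** *For large $r$ there is a number $m\in[\frac12,1-c]$, with $c=c(\beta)>0$, that is computable in time $2^{O(r)}$ and has the following property. In every isolated block, the joint law of the ports is within total variation distance $O(r^4e^{-r})$ of*
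$$Q(\sigma)=\frac12\sum_{y=\pm1}\ \prod_{p}\frac{1+my\sigma_p}{2}.$$

### 4.2 Solution Probabilities and Relaxation Times

Let $H$ be an Ising Hamiltonian on track 1, with coefficients $J_{uv}$ and $h_v$. Its *block program* $\widetilde H$ has coupling $\widetilde J_{uv}$ on every link between blocks $u$ and $v$, and bias $\widetilde h_v$ on every bias port of $v$, where
$$m^2\tanh(\beta\widetilde J_{uv})=\tanh(J_{uv}/k),\qquad m\tanh(\beta\widetilde h_v)=\tanh(h_v/k).\tag{2}$$
A block is decoded by the majority of its readout ports.

**Lemma 4.2 (Block simulation).** *Let $H$ occupy track 1 of an $S\times S$ array and have coefficients of magnitude at most $w$, where $w\ge\log(S/\epsilon)$. For suitable $k,r=\Theta(w)$, the block program fits in $O(S^2w^4)$ cells, with couplings in $[-2,1]$ and biases in $[-1,1]$. Let $\nu\propto e^{-H}$ and $\mu\propto e^{-\beta\widetilde H}$. Then the decoded law is pointwise within a factor $e^{\pm\epsilon}$ of $\nu$, and $t_j(\mu)\le e^{O(w)}(1+t_j(\nu))$ for all $j\ge1$.*

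Combining the two constructions gives our main thermal result.

**Theorem 4.3 (Fixed-temperature simulation).** *Fix $\beta\ge4$. For every $H_p$, $\beta_*$ and $\epsilon$, there is a Chimera Hamiltonian $\widetilde H$ on $O(n^2M^2\log^4(nM/\epsilon))$ qubits, with couplings in $[-2,1]$ and biases in $[-1,1]$, such that $\mu\propto e^{-\beta\widetilde H}$ has the following properties.*

1. *Decode the blocks by majority and discard inconsistent results. Then each $x$ is output with probability between $e^{-\epsilon}\pi(x)$ and $e^{\epsilon}\pi(x)$.*
2. *For all $j\ge1$,*
$$\boxed{\,t_j(\mu)\le(nM/\epsilon)^{O(1)}\big(1+t_j(\pi)\big).\,}$$
3. *The worst-case mixing times satisfy $t_{\rm mix}(\mu)\le(nM/\epsilon)^{O(1)}\,t_{\rm mix}(\pi)$.*

*Proof.* Apply Theorem 3.1 and then Lemma 4.2, both with accuracy $\epsilon/4$. We may take $w=4\lambda=O(\log(nM/\epsilon))$, so $e^{O(w)}$ is polynomial. The last claim follows from (1), since $\log(1/\min\mu)$ is at most linear in the number of qubits. ∎

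The first property shows that the effective temperature can be chosen freely, at a cost in qubits. The second shows that the hardware has no more slow modes than the all-to-all machine, up to a polynomial change of time scale.

The program is computable in time polynomial in $nM/\epsilon$. Inverse-polynomial precision suffices, because changing all energies by at most $\epsilon$ changes probabilities and relaxation times by a factor $e^{O(\epsilon)}$.

## 5 Gap Bounds for Embedded Quantum Annealing

Throughout this section, $H_p$ has a unique ground state and all other states are higher by at least one. The second condition is automatic for integer coefficients. We write $K(\gamma)=K_{H_p}(\gamma)$ and fix $0<\eta\le1$.

### 5.1 Ring-Shaped Chains

> **Ring embedding.** Set $L=2n+10$ and $\delta(A)=2A(16A^3/\eta)^5$. Put
> $$A_1=4(n+1)W,\qquad h_\star=\delta(A_1),\qquad A_2=16L^3h_\star,\qquad\Lambda=L\,\delta(A_2).$$
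>
> 1. *Rings.* For $1\le i\le n+1$, ring $i$ follows $\mathsf H_1$ from cell $(i,0)$ to $(i,i)$ and $\mathsf V_1$ from there to $(n+2,i)$. It turns through $\mathsf H_1(n+2,i)$, returns along $\mathsf V_2$ and $\mathsf H_2$, and closes through $\mathsf V_1(i,0)$. The rings are disjoint and have length $L$. Rings $i<j$ are adjacent in cell $(j,i)$.
> 2. *Problem terms.* Ring $\star=n+1$ is a reference. The Hamiltonian $Y$ has one coupling $J_{ij}$ between rings $i$ and $j$, one coupling $h_i$ between rings $i$ and $\star$, and bias $-h_\star$ on one qubit of ring $\star$.
> 3. *Rescaling.* Set $H_e=-\sum_{\text{ring edges }uv}Z_uZ_v+Y/\Lambda$.

Apart from the reference spin, this is an ordinary minor-embedding with uniform chain strength $\Lambda$, rescaled to have coefficients in $[-1,1]$. Equal rings ensure that all logical spins tunnel at the same rate and that all couplings are renormalized by the same factor.

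**Lemma 5.1 (One ring).** *Let $L\ge4$ and $\Gamma>0$. Suppose $H_{\rm ring}=-\Gamma\sum_uX_u-\sum_uZ_uZ_{u+1}$ has gap $2\omega<L^{-2}$. Then its two lowest eigenvectors $\phi_0,\phi_1$ can be chosen real, and are respectively even and odd under the global spin flip. All other levels are at least $8/L$ above the ground level. With a suitable sign of $\phi_1$, the number $z=\langle\phi_0,Z_u\phi_1\rangle$ is independent of $u$ and lies in $[1/(2L),1]$.*

Ordinary perturbation theory locates the embedded levels up to an inverse-polynomial error, which says nothing about an exponentially small gap. The next lemma absorbs this error into a diagonal term. What remains changes the gap by only a constant factor.

**Lemma 5.2 (Perturbation with relative error).** *Let $H_0\ge0$ and $U$ be real symmetric matrices. Suppose that $\ker H_0$ has a real orthonormal basis $|x\rangle$, $x\in\{\pm1\}^n$, in which the compression of $U$ is $K=-\gamma X+(\text{a diagonal matrix})$. Assume that:*

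- *$n\le A$ and $\|U\|\le A$;*
- *all nonzero eigenvalues of $H_0$ are at least $2A(8A^3/\eta)^5$;*
- *for all functions $f_1,\dots,f_{\ell-1}$, the element $\langle x|Uf_1(H_0)U\cdots f_{\ell-1}(H_0)U|y\rangle$ vanishes when $x$ and $y$ differ in more than $2\ell$ places.*

*Then:*

1. *$\mathrm{gap}(H_0+U)\ge\frac12\mathrm{gap}(K)-\frac18$.*
2. *If $\gamma\ge1/A$, there is a diagonal $D$ with $\|D\|\le\eta$ such that*
$$\tfrac14\,\mathrm{gap}(K+D)\le\mathrm{gap}(H_0+U)\le3\,\mathrm{gap}(K+D).$$

**Theorem 5.3 (Robust gap preservation).** *Let $H_p$ have a unique ground state and classical gap at least one. Its ring embedding uses $(n+1)(2n+10)$ qubits. The ground state of $H_e$ is consistent and encodes that of $H_p$, and*
$$\boxed{\,g(H_e)\ \ge\ \frac{g_\eta(H_p)}{64L^2W\Lambda}\ =\ \frac{g_\eta(H_p)}{(nW/\eta)^{O(1)}}.\,}$$

The embedding requires no knowledge of the size or location of the minimum gap. Strong chains do freeze, but the logical anneal takes place while their tunneling amplitude is still inverse-polynomial.

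### 5.2 Isolated Avoided Crossings

Let $E_0\le E_1\le E_2$ be the lowest eigenvalues of $K(\gamma)$. For $0<\alpha\le1$, call $H_p$ *$\alpha$-regular* if two conditions hold at every $\gamma$ where $E_1-E_0\le\alpha$:

- *Isolation:* $E_2-E_1\ge\alpha$.
- *Transversality:* the two eigenvalues of $X$, compressed to the two lowest levels, differ by at least $\alpha$.

This is the usual picture of two energy branches that meet with different slopes. The splitting at the crossing may be arbitrarily small.

**Theorem 5.4 (Minimum gap preservation).** *Let $H_p$ be as in Theorem 5.3 and also $\alpha$-regular. There is an absolute constant $c>0$ such that $g_\eta(H_p)\ge g(H_p)/320$ for $\eta=c^2(\alpha/nW)^6$. With this $\eta$, the ring embedding therefore satisfies*
$$g(H_e)\ge\frac{g(H_p)}{(nW/\alpha)^{O(1)}}.$$

For polynomial $W$ and $1/\alpha$, a logical gap $e^{-an}$ thus gives an embedded gap of at least $e^{-an-O(\log n)}$.

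## 6 Conclusion

Sparse connectivity need not worsen the exponential scaling of an Ising solver's relaxation time or robust annealing gap. For thermal machines with polynomial coefficients, this holds for every instance, with bounded couplings at a fixed temperature. For closed-system quantum annealing with a unique optimum, it holds with $O(n^2)$ qubits, and it extends to the actual minimum gap of regular instances.

The results have limits. The polynomials have large degree, and the constructions assume inverse-polynomial control precision. We compare spectra and not the trajectories of fast anneals. The quantum embedding still compresses the energy scale polynomially, so it gives no protection against a bath at fixed temperature.

Two questions remain open. One is whether some embedding preserves the actual minimum gap of every instance up to a polynomial factor. The other is whether the two constructions can be combined for an annealer in which tunneling and thermal relaxation act together.

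## A Appendix

### A.1 Proof of Lemma 3.2

Each state has at most $R$ preimages under $\rho$. Hence, for every $F\ge0$,
$$\sum_{\sigma\notin\Omega}\mu(\sigma)F(\rho(\sigma))\le Re^{-\lambda}\,\mathbb E_\mu F\le\epsilon\,\mathbb E_\mu F.\tag{3}$$
Taking $F=1$ proves the first claim.

For a function $f$, let $\Sigma$ be the sum of $\min\{\mu(\sigma),\mu(\sigma')\}(f(\sigma)-f(\sigma'))^2$ over all given paths, where $\sigma,\sigma'$ are the endpoints. Each state on a path has probability at least $e^{-B}$ times this minimum. Cauchy–Schwarz along the paths gives
$$\Sigma\le2NRe^B\mathcal E_\mu(f).$$

Require $f\circ\iota$ to lie in the subspace that defines $t_j(\pi)$. This imposes at most $j$ linear conditions, and the paths of the second kind give $\mathbb E_\mu[f^2;\Omega]\le t_j(\pi)\Sigma$. Outside $\Omega$, use
$$f(\sigma)^2\le2\big(f(\sigma)-f(\rho(\sigma))\big)^2+2f(\rho(\sigma))^2$$
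together with (3). We obtain
$$\mathbb E_\mu f^2\le(t_j(\pi)+2)\Sigma+2\epsilon\,\mathbb E_\mu f^2 .$$
Since $2\epsilon\le\frac12$, the second claim follows. ∎

### A.2 Proof of Theorem 3.1

The problem terms touching one wire have total magnitude at most $\beta_*\mathrm{Vol}/M\le1$. Suppose all wires are constant, and let $\bar x_i$ be the average of the wire values in chain $i$. Then the problem terms sum to $\beta_*H_p(\bar x)$, which is affine in each $\bar x_i$. In particular, consistent samples have law $\pi$.

We flip a constant wire by flipping its qubits from first to last. During this operation the energy exceeds its initial value by at most $12\lambda+2$. Indeed, one broken wire coupling costs $8\lambda$, the couplings to the two neighboring wires cost at most $4\lambda$, and the problem terms cost at most $2$.

We now construct the paths of Lemma 3.2, making all choices by a fixed rule.

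*Case 1: some wire is not constant.* Flip its first maximal constant run, starting at the break and moving to the beginning of the wire. The internal energy of the wire never rises and finally drops by $8\lambda$. All other terms change by at most $4\lambda+2$. The net decrease is at least $4\lambda-2\ge\lambda$.

*Case 2: all wires are constant, but some chain $i$ is not.* Choose a sign such that flipping a wire of that sign in chain $i$ does not increase $H_p(\bar x)$. This is possible because $H_p$ is affine in $\bar x_i$. Take a maximal run of wires of that sign. Flip them in order, starting next to a domain wall. No completed wire flip raises the energy. The last one removes at least one wall and lowers the energy by at least $2\lambda$.

*Logical flips.* To change $x_i$ from $+1$ to $-1$, flip the wires of chain $i$ in order. Between wire flips there is one domain wall, which costs $2\lambda$, and the problem energy lies between its endpoint values.

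Thus $B=14\lambda+2$ works. A path is determined by its sequence of flipped qubits, one state on it, and the position of that state. There are at most $N$ sequences in Case 1 and at most $S^2\le N$ others. Hence $R=4N^2$ works, and $Re^{-\lambda}=\epsilon$. Lemma 3.2 completes the proof. ∎

### A.3 Proof of Lemma 4.1

We use three standard facts about the random-cluster representation (Grimmett, 2006).

- The spins are obtained by giving independent uniform signs to the open clusters.
- Given all other couplers, a coupler of the block is closed with probability between $e^{-4\beta}$ and $q=1-\tanh2\beta$.
- Conditional on the outside of a region, the law inside is a random-cluster measure with a boundary condition. The wired condition is stochastically largest.

Call a cell *good* if all block couplers touching it are open, and *bad* otherwise. A cell touches at most five couplers, and a coupler touches at most two cells. Any $\ell$ given cells are therefore all bad with probability at most $(5\sqrt q)^\ell$.

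A $*$-path is a self-avoiding path of cells that may take diagonal steps. Since $\beta\ge4$, the probability that a given cell starts a bad $*$-path of $\ell$ cells is at most
$$(40\sqrt q)^\ell\le e^{-3\ell}.\tag{4}$$
This holds under every boundary condition.

For a port $p$, let $\mathcal A_p$ be the event that an open path joins $p$ to a boundary cell of its $3\times3$ tile neighborhood. Let $m_0$ be its probability under the wired measure on the $7\times7$ neighborhood. By translation and transposition symmetry, $m_0$ is the same for all ports.

If $\mathcal A_p$ fails, the cell of $p$ is bad or is surrounded by a bad $*$-circuit. Thus $1-m_0\le\sum_{\ell\ge1}\ell e^{-3\ell}<0.1$. Closing the three block couplers at $p$ shows that $1-m_0\ge e^{-12\beta}$.

*The events $\mathcal A_p$ are nearly independent.* Condition on all couplers outside the $7\times7$ neighborhood of $p$. The conditional probability of $\mathcal A_p$ is at most $m_0$. By (4) and planar duality for cells, the tiles at distance two contain a surrounding circuit of good cells, except with probability $O(r^2e^{-r})$.

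The outermost such circuit is determined by couplers touching cells on or outside it. Given that circuit, the interior has the wired law, so $\mathcal A_p$ has probability at least $m_0$. Revealing the indicators of the events $\mathcal A_p$ one at a time, we see that their joint law is within $O(r^3e^{-r})$ of that of independent Bernoulli$(m_0)$ variables.

*Ports satisfying $\mathcal A_p$ share a cluster.* A block has $O(r^3)$ cells. Except with probability $O(r^3e^{-r})$, it has no bad $*$-path of $r$ cells. In that case every row or column of consecutive tiles has a good lengthwise crossing, and every tile has good crossings in both directions.

These crossings form a connected set, whose qubits lie in one open cluster. The set contains a circuit around each port within its $3\times3$ neighborhood. Hence all ports satisfying $\mathcal A_p$ belong to this cluster. The other ports lie in separate clusters confined to their own neighborhoods. Assigning signs gives the law $Q$ with parameter $m_0$, up to error $O(r^3e^{-r})$.

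*Computing $m$.* The correlation of two ports of a straight block is $m_0^2+O(r^3e^{-r})$. A transfer matrix computes it in time $2^{O(r)}$. Let $m$ be its square root. Replacing $m_0$ by $m$ changes $Q$ by $O(r^4e^{-r})$. ∎

### A.4 Proof of Lemma 4.2

Let $k$ be the least odd integer above $Cw$, and let $r=C'k$. Here $C$ and then $C'$ are sufficiently large integer constants. Since $m\ge\frac12$, the solutions of (2) lie in $[-1,1]$. The layout has side $O(Skr)$, which gives the cell count.

*Hidden spins.* Every port pattern has $Q$-probability at least $(c/2)^{5k}$. By Lemma 4.1 and the choice of $C'$, the true port law of an isolated block is pointwise within a factor $1\pm e^{-k}$ of $Q$.

Replace the port law of every isolated block by $Q$. Keep the conditional law of its other spins given the ports, and then include the link and bias weights. Call the resulting distribution $\mu'$. There are at most $2S^2$ blocks, so
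$$e^{-\epsilon/2}\le\mu'/\mu\le e^{\epsilon/2}.\tag{5}$$

The mixture form of $Q$ gives each block $v$ a hidden sign $y_v$. Summing over the two ports of a link gives a factor proportional to
$$1-m^2\tanh(\beta\widetilde J_{uv})\,y_uy_v\ \propto\ e^{-J_{uv}y_uy_v/k}.$$
Similarly, a bias port gives a factor proportional to $e^{-h_vy_v/k}$. Hence $y$ has exactly the law $\nu$.

Given $y$, the linked pairs and the remaining individual ports are independent. Given the ports, the other spins of different blocks are independent and do not depend on $y$.

*Decoding.* Given $y$, the majority votes err independently, each with the same probability $q_0\le e^{-k/8}$, by Hoeffding's inequality. A single flip changes $H$ by at most $8w$. Under $\mu'$, the probability of decoding $y$ therefore lies between
$$(1-q_0)^{2S^2}\nu(y)\qquad\text{and}\qquad(1+q_0e^{8w})^{2S^2}\nu(y).$$
For large $C$, both factors lie within $e^{\pm\epsilon/2}$. Together with (5), this proves the decoding claim.

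*Local relaxation.* We use the cutwidth bound, as in Berger et al. (2005). Consider $N'$ spins with arbitrary biases. Suppose they can be ordered so that the couplings leaving each initial segment have total magnitude at most $b$, in units of temperature. Then $t_1\le2N'e^{4b}$.

To see this, join any two states by changing spins in the given order. The product of their probabilities is at most $e^{4b}$ times the product for an intermediate state and its complementary hybrid. Summing over the hybrid bounds the load on each directed transition by $e^{4b}$ times the smaller endpoint probability.

Let $\mathcal B$ be the union of a block and its at most three neighbors. Sweep each strip of each block lengthwise, one after another. Every initial segment cuts $O(r)$ block couplers and $O(k)$ links. Conditioning on the spins outside $\mathcal B$ changes only biases, so
$$\mathbb E_\mu\mathrm{Var}_{\mathcal B}f\le e^{O(w)}\mathcal E_\mu(f).\tag{6}$$

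*Global relaxation.* Generate $\sigma\sim\mu'$ from $y\sim\nu$ and independent random variables $\xi_a$. Use one for each linked pair, one for each other port, and one for the remaining spins of each block.

Let $\bar f(y)=\mathbb E[f(\sigma)\mid y]$. Require $\bar f$ to lie in the subspace defining $t_j(\nu)$, which imposes at most $j$ linear conditions on $f$. The Jensen and Efron–Stein inequalities give
$$\mathbb E_{\mu'}f^2=\mathbb E_\nu\bar f^2+\mathbb E\,\mathrm{Var}(f\mid y)\le t_j(\nu)\sum_v\mathbb E\,\mathrm{Var}_{y_v}f+\sum_a\mathbb E\,\mathrm{Var}_{\xi_a}f.$$

Each summand equals $\frac12\mathbb E(f(\sigma)-f(\sigma'))^2$, where $\sigma$ and $\sigma'$ both have law $\mu'$ and agree outside a fixed set $\mathcal B$ as above. Subtract from both values of $f$ their common $\mu$-conditional mean given the outside of $\mathcal B$. By (5), the summand is at most $4\,\mathbb E_\mu\mathrm{Var}_{\mathcal B}f$.

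There are $O(S^2k)=e^{O(w)}$ summands. Equations (5) and (6) now give $\mathbb E_\mu f^2\le e^{O(w)}(1+t_j(\nu))\mathcal E_\mu(f)$. ∎

### A.5 Proof of Lemma 5.1

We use the exact spectrum of the periodic chain (see Mbeng et al., 2024). Its levels are $\sum_p\varepsilon_p(n_p-\frac12)$, with $n_p\in\{0,1\}$ and
$$\varepsilon_p=2\sqrt{1+\Gamma^2-2\Gamma\cos p}\quad(p\ne0),\qquad\varepsilon_0=2(\Gamma-1).$$
In the even sector, $p$ runs over the odd multiples of $\pi/L$ modulo $2\pi$, and $\sum n_p$ is even. In the odd sector, $p$ runs over the even multiples, and $\sum n_p$ is odd.

By Perron–Frobenius, the ground state $\phi_0$ is positive and even. For $p\ne0$ we have $\varepsilon_p\ge2|\sin p|$, and $\varepsilon_p$ increases on $(0,\pi]$. All other even levels are therefore higher by at least $2\varepsilon_{\pi/L}\ge8/L$. So $2\omega$ is the difference between the lowest odd and even levels.

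For general $\Gamma$, this difference is $d(\Gamma)+2\max\{\Gamma-1,0\}$, where
$$d(\Gamma)=\frac12\sum_{\text{even sector}}\varepsilon_p-\frac12\sum_{\text{odd sector}}|\varepsilon_p|.$$
Perron–Frobenius gives $d\ge0$ for $\Gamma\le1$. The identity $d(\Gamma)=\Gamma d(1/\Gamma)$ extends this to all $\Gamma$. Also $d(1)=2\tan(\pi/4L)\ge\pi/(2L)$, and the level difference is $2L$-Lipschitz in $\Gamma$. For $\Gamma\ge1$ it is thus at least
$$\max\Big\{2(\Gamma-1),\ \frac{\pi}{2L}-2L(\Gamma-1)\Big\}\ge\frac{\pi}{2L(L+1)}\ge L^{-2}.$$
Our hypothesis therefore forces $\Gamma<1$. The lowest odd state $\phi_1$ is then simple, and all other odd levels exceed it by at least $\varepsilon_{2\pi/L}\ge8/L$.

It remains to bound $z$. Let $Z=\sum_uZ_u$, and let $F$ be the diagonal operator with entries $\mathrm{sgn}\,\phi_1$. Both $Z+F$ and $Z-F$ are odd, nondecreasing functions of the spins.

The Trotter approximations of the ring are classical ferromagnets, in which nondecreasing functions have nonnegative covariance (Fortuin et al., 1971). Passing to the ground-state limit gives
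$$\langle\phi_0,(Z+F)e^{-\tau H_{\rm ring}}(Z-F)\phi_0\rangle\ge0\qquad(\tau\ge0).$$
The leading term as $\tau\to\infty$ yields
$$|\langle\phi_0,Z\phi_1\rangle|\ge\langle\phi_0,F\phi_1\rangle=\langle\phi_0,|\phi_1|\rangle.$$

The vector $|\phi_1|$ is even. Its energy is at most that of $\phi_1$, because the off-diagonal entries of $H_{\rm ring}$ are nonpositive. The even-sector gap then gives $\langle\phi_0,|\phi_1|\rangle^2\ge1-\omega L/4\ge\frac14$.

A rotation of the ring maps $\phi_1$ to $\pm\phi_1$. The sign is $+$, since $\langle\phi_0,Z\phi_1\rangle\ne0$. Thus $z$ is independent of $u$, and $L|z|\ge\frac12$. ∎

### A.6 Proof of Lemma 5.2

Put $\theta=\eta/(8A^3)$ and $\delta_0=2A\theta^{-5}$. Let $P$ project onto $\ker H_0$, and let $P^\perp=1-P$. The ground energy $E$ of $H_0+U$ satisfies $|E|\le A$.

*Step 1: Schur complement.* On the range of $P^\perp$, the matrix $T=P^\perp(H_0+U-E)P^\perp$ is at least $\delta_0-2A$. Define
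$$V=PUP^\perp T^{-1}P^\perp UP,\qquad C=1+T^{-1}P^\perp UP.$$
Then
$$H_0+U-E=C^{\mathsf T}\big[(K-V-E)\oplus T\big]C,\qquad\|C-1\|\le\tfrac14,\qquad\|V\|\le\tfrac18.$$
By the min–max principle, this congruence multiplies each ordered eigenvalue by a factor in $[\frac9{16},\frac{25}{16}]$. The spectrum of $T$ lies above that of $K-V-E$. Hence $E$ is the lowest eigenvalue of $K-V$, and
$$\tfrac9{16}\,\mathrm{gap}(K-V)\le\mathrm{gap}(H_0+U)\le\tfrac{25}{16}\,\mathrm{gap}(K-V).\tag{7}$$
Since $\|V\|\le\frac18$, the first claim follows.

*Step 2: decay with Hamming distance.* Let $G$ equal $(H_0-E)^{-1}$ on the range of $P^\perp$ and zero on $\ker H_0$. It is a function of $H_0$, and $A\|G\|\le\theta^5$. Expand $T^{-1}=\sum_{j\ge0}G(-UG)^j$.

The term of $V$ with $\ell\ge2$ factors of $U$ has norm at most $A\theta^{5(\ell-1)}$. It contributes at Hamming distance $d$ only if $2\ell\ge d$, and then $5(\ell-1)\ge d+1$. Therefore
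$$|V_{xy}|\le2A\,\theta^{d(x,y)+1}.\tag{8}$$

*Step 3: choice of $D$.* Assume $\gamma\ge1/A$. For diagonal $D$ with $\|D\|\le\eta$, the matrix $K+D$ has a simple ground energy $E_D$ and a positive unit ground state $\psi$. Both depend continuously on $D$. For neighbors $x\sim y$, the eigenvalue equation gives
$$\psi_y\le\frac{K_{xx}+D_{xx}-E_D}{\gamma}\,\psi_x\le\kappa\psi_x,\qquad\kappa=4A^2.\tag{9}$$
Since $n\kappa\theta\le\frac12$, equations (8) and (9) give
$$\frac{|(V\psi)_x|}{\psi_x}\le2A\theta\sum_{d\ge0}(n\kappa\theta)^d\le4A\theta\le\eta.$$
The map $D\mapsto\mathrm{diag}(-(V\psi)_x/\psi_x)$ thus sends the cube $\|D\|\le\eta$ continuously into itself. Brouwer's theorem gives a fixed point, for which
$$(V+D)\psi=0.$$

*Step 4: comparison of quadratic forms.* Every real symmetric matrix $B$ with $B\psi=0$ satisfies
$$\langle f\psi,Bf\psi\rangle=-\frac12\sum_{x,y}B_{xy}\psi_x\psi_y(f_x-f_y)^2.\tag{10}$$
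For $B=K+D-E_D$, this is $\mathcal D(f)=\frac\gamma2\sum_{x\sim y}\psi_x\psi_y(f_x-f_y)^2$, summed over ordered pairs.

Now apply (10) to $B=V+D$. Join each ordered pair $x,y$ at distance $d$ by a shortest path. Cauchy–Schwarz along the path costs a factor $d$. For each of its edges $(x',y')$, equation (9) gives $\psi_x\psi_y\le\kappa^{d-1}\psi_{x'}\psi_{y'}$. A directed edge lies on at most $dn^{d-1}$ of these paths of length $d$. Hence
$$|\langle f\psi,(V+D)f\psi\rangle|\le\frac{2A\theta^2}{\gamma}\sum_{d\ge1}d^2(n\kappa\theta)^{d-1}\,\mathcal D(f)\le24A^2\theta^2\,\mathcal D(f)\le\tfrac12\mathcal D(f).$$
Every real vector has the form $f\psi$, so
$$\tfrac12(K+D-E_D)\le K-V-E_D\le\tfrac32(K+D-E_D).$$
All three matrices have lowest eigenvalue zero. Their gaps therefore obey the same inequalities, and (7) proves the second claim. ∎

### A.7 Proof of Theorem 5.3

We have $\|Y\|\le2h_\star$ and $8h_\star/\Lambda<L^{-2}$. Breaking a ring costs at least $4$, so the ground state of $H_e$ is consistent. Since $h_\star>W$, its reference spin is $+1$. The other rings then minimize $H_p$.

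By continuity, it suffices to bound the gap of $K_{H_e}(\Gamma)$ for $\Gamma>0$. Let $2\omega$ be the gap of one ring. If $\omega\ge4h_\star/\Lambda$, Weyl's inequality gives
$$\mathrm{gap}\,K_{H_e}(\Gamma)\ge2\omega-2\|Y\|/\Lambda\ge4h_\star/\Lambda\ge g_\eta/\Lambda.$$
Assume now that $\omega<4h_\star/\Lambda$, so that Lemma 5.1 applies.

*The logical Hamiltonian.* On each ring, use the basis $|\pm1\rangle=(\phi_0\pm\phi_1)/\sqrt2$. Up to a constant,
$$H_{\rm ring}=\bar H-\omega\bar X,\qquad\bar X=\phi_0\phi_0^{\mathsf T}-\phi_1\phi_1^{\mathsf T}.$$
Here $\bar H$ vanishes on $\phi_0,\phi_1$ and is at least $1/L$ on their orthogonal complement. Again up to a constant,
$$K_{H_e}(\Gamma)=\frac{z^2}{\Lambda}(H_0+U),\qquad H_0=\frac{\Lambda}{z^2}\sum_i\bar H_i,\qquad U=-\gamma\sum_i\bar X_i+\frac{Y}{z^2},$$
where $\gamma=\Lambda\omega/z^2\le16L^2h_\star$. Thus $\|U\|\le A_2$, and the nonzero eigenvalues of $H_0$ are at least $\delta(A_2)$. The compression of $U$ to $\ker H_0$ is
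$$K^+=-\gamma\sum_{i=1}^{n+1}X_i+\sum_{i<j\le n}J_{ij}Z_iZ_j+\sum_{i\le n}h_iZ_iZ_\star-\frac{h_\star}{z}Z_\star.$$

Each term of $U$ acts on at most two rings. If a ring is untouched by $\ell$ chosen terms, its projectors onto $|\pm1\rangle$ commute with those terms and with $H_0$. This verifies the last hypothesis of Lemma 5.2, which we use with accuracy $\eta/2$.

*Small and large $\gamma$.* If $\gamma<1/(4(n+1))$, the diagonal part of $K^+$ has gap at least one and the rest has norm at most $\frac14$. If $\gamma>2W$, the one-qubit terms have gap $2\gamma$ and the rest has norm at most $W$. In both cases $\mathrm{gap}\,K^+\ge\frac12$. The first part of Lemma 5.2 gives
$$\mathrm{gap}(H_0+U)\ge\tfrac18\ge g_\eta/(16W).$$

*Intermediate $\gamma$.* For the remaining $\gamma$, the second part of the lemma gives a diagonal $D^+$ with $\|D^+\|\le\eta/2$ and
$$\mathrm{gap}(H_0+U)\ge\tfrac14\,\mathrm{gap}(K^++D^+).$$
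We apply the lemma once more to remove the reference spin. Take
$$H_0'=\frac{h_\star}{z}(1-Z_\star),\qquad U'=K^++D^++\frac{h_\star}{z}Z_\star.$$
Then $\|U'\|\le A_1$ and $\gamma\ge1/A_1$. The nonzero eigenvalue of $H_0'$ is at least $\delta(A_1)$, and each application of $U'$ flips at most one spin.

The compression of $U'$ to $Z_\star=1$ is $K(\gamma)$ plus a diagonal matrix of norm at most $\eta/2$. We obtain a diagonal $D$ with $\|D\|\le\eta$ such that
$$\mathrm{gap}(H_0+U)\ge\tfrac1{16}\,\mathrm{gap}(K(\gamma)+D)\ge g_\eta/16.$$

Multiplying these bounds by $z^2/\Lambda\ge1/(4L^2\Lambda)$ proves the theorem. ∎

### A.8 Proof of Theorem 5.4

Put $\zeta=c(\alpha/nW)^3$, so that $\eta=\zeta^2$. All implied constants below are absolute, and $c$ is sufficiently small. Fix $\gamma$ and a diagonal $D$ with $\|D\|\le\eta$. Let $K'$ be $K(\gamma)+D$ shifted to have ground energy zero, and let $g'$ be its gap. We show that $g\le320g'$.

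If $g'\ge\eta$, then $g\le g'+2\eta\le3g'$. Assume therefore that $g'<\eta$. Then $\mathrm{gap}\,K(\gamma)\le3\eta$, which forces $1/(4n)\le\gamma\le2W$. Both regularity conditions hold at $\gamma$.

*Step 1: two wells.* Let $\varphi$ be a real first excited state of $K'$. It is orthogonal to the positive ground state, so its positive and negative parts $\varphi_\pm$ are nonzero. Normalize them to obtain orthonormal nonnegative vectors $u,v$.

The matrix $e^{-\tau K'}$ is a contraction with nonnegative entries. For either sign, the eigenvalue equation gives
$$0\le\langle\varphi_+,e^{-\tau K'}\varphi_-\rangle=\langle\varphi_\pm,e^{-\tau K'}\varphi_\pm\rangle-e^{-\tau g'}\|\varphi_\pm\|^2\le\tau g'\|\varphi_\pm\|^2.$$
Taking the geometric mean of the two bounds yields
$$0\le\langle u,e^{-\tau K'}v\rangle\le\tau g'.\tag{11}$$
Differentiating these relations at $\tau=0$ shows that $\langle u,K'u\rangle$, $\langle v,K'v\rangle$ and $\gamma\langle u,Xv\rangle$ all lie in $[0,g']$. Every unit vector in $\mathcal U=\mathrm{span}(u,v)$ therefore has $K(\gamma)$-energy at most $E_0+4\eta$.

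*Step 2: the unperturbed ground state passes between the wells.* Set $\rho=\sqrt{n\zeta/\alpha}$, so that $n\rho\le\sqrt c\,\alpha$. By isolation, the projectors onto $\mathcal U$ and onto the two lowest levels of $K(\gamma)$ differ by $O(\rho)$.

Write $X_u=\langle u,Xu\rangle$ and $X_v=\langle v,Xv\rangle$. Since $\langle u,Xv\rangle\le4n\eta$, transversality gives $|X_u-X_v|\ge\alpha-O(n\rho)\ge\alpha/2$. We may assume that $X_u>X_v$.

For $|t|\le\zeta$, let $\psi_t$ be the positive ground state of $K(\gamma+t)$. Its $K(\gamma)$-energy is at most $E_0+2n\zeta$, so it lies within $O(\rho)$ of $\mathcal U$. The nonnegative overlaps $a_t=\langle u,\psi_t\rangle$ and $b_t=\langle v,\psi_t\rangle$ satisfy
$$a_t^2+b_t^2=1-O(\rho^2),\qquad\langle\psi_t,X\psi_t\rangle=a_t^2X_u+b_t^2X_v+O(n\rho).$$

Using $u$ as a trial state at $t=\zeta$ gives $\langle\psi_\zeta,X\psi_\zeta\rangle\ge X_u-4\zeta$. Hence $b_\zeta^2=O(\sqrt c)$. Using $v$ at $t=-\zeta$ similarly gives $a_{-\zeta}^2=O(\sqrt c)$. By continuity, some $|t|\le\zeta$ has $a_t=b_t\ge\frac12$. Fix this $t$.

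*Step 3: the splitting at that point.* Let $K_1$ be $\frac{\gamma}{\gamma+t}K(\gamma+t)$ shifted to have ground energy zero, and let $g_1$ be its gap. Then $g\le2g_1$.

The difference $K_1-K'$ is diagonal. Including the energy shifts, its norm is at most
$$2(8nW\zeta+\eta)\le\xi,\qquad\text{where }\xi=18nW\zeta.$$
Thus $g_1\le2\xi$, and all higher eigenvalues of $K_1$ are at least $\alpha/2$.

The Trotter formula gives $0\le e^{-\tau K_1}\le e^{\xi\tau}e^{-\tau K'}$ entrywise. By (11), the function $F(\tau)=\langle u,e^{-\tau K_1}v\rangle$ satisfies $0\le F(\tau)\le e^{\xi\tau}\tau g'$.

In the spectral expansion of $F(2\tau)-e^{-\tau g_1}F(\tau)$, the first excited level cancels. At $\tau=1/\xi$ we obtain
$$\frac{2e^2g'}{\xi}\ge F(2\tau)-e^{-\tau g_1}F(\tau)\ge\frac14\big(1-e^{-g_1/\xi}\big)-e^{-\alpha/(2\xi)}\ge\frac{g_1}{10\xi}-e^{-\alpha/(2\xi)}.\tag{12}$$

To absorb the last term, apply (9) to the ground state of $K'$ with $A=4nW$. Its entries differ by a factor of at most $(4A^2)^n$. Comparing (10) with the uniform measure on the cube gives
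$$g'\ge2\gamma(4A^2)^{-2n}\ge(4A^2)^{-2n-1}.$$
Since $\alpha/(2\xi)\ge(nW)^2/(36c)$, a small enough $c$ ensures that $e^{-\alpha/(2\xi)}\le g'$. Equation (12) then gives $g_1\le160g'$, and hence $g\le320g'$.

Taking the infimum over $\gamma$ and $D$ proves $g_\eta\ge g/320$. Theorem 5.3 gives the bound on $g(H_e)$. ∎
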